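# Minimax Density Deconvolution with Laplace Errors of Unknown Variance under Tail or Support Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of an error component density when the accompanying noise is Laplace with unknown, bounded variance. Cai, Horrace and Parmeter state that the mean integrated squared error (MISE) can be of order $n^{-(2\delta-1)/\max(2\delta+6,\,4\delta+3)}$ when the modulus of the target characteristic function lies between two multiples of $|t|^{-\delta}$, $\delta>1$. We show that this condition does not identify the target, and we replace their theorem with two sharp results. Both assume a sufficiently accurate first-step regression.

First, suppose the modulus follows a known power law up to a known nonincreasing relative error $\eta(t)$. We attain the MISE rate
$$n^{-\frac{2\delta-1}{2\delta+4}}+\min_k\Big\{\eta(k)^2+\frac{k^{2\delta+3}}{n}+\frac{k^{4\delta+7}}{n^2}\Big\}.$$
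This rate is minimax if the power law is imposed from a sufficiently high frequency onward.

Second, suppose the target vanishes on an unknown set of positive measure, as in stochastic frontier models, and the noise variance is bounded away from zero. Then one estimator, which uses no smoothness parameters, attains $n^{-(2\delta-1)/(2\delta+4)}$ whenever the characteristic function is $O(|t|^{-\delta})$ with $\delta>1/2$. For $\delta\ge1$ this rate is optimal even when the variance is known.

**JEL No.:** C13, C14, D24

**Keywords:** Deconvolution, Identification, Laplace Distribution, Minimax Rate, Stochastic Frontier

## 1 Introduction

In a deconvolution problem one observes $\varepsilon=u+v$ and seeks the density of $u$, the *target density*. When the law of the independent noise $v$ is known, the attainable accuracy is governed by the decay of its characteristic function. Normal noise permits only logarithmic rates over classes of finite smoothness, whereas Laplace noise permits polynomial rates (Fan, 1991). The smoothness of the target need not be known (Comte, Rozenholc and Taupin, 2006).

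An unknown noise variance calls for an identifying restriction, and two kinds are common. The first restricts the tail of the target characteristic function. Butucea and Matias (2005) and Meister (2006) obtain optimal rates under such restrictions for super-smooth noise, and Horrace and Parmeter (2011) carry Meister's method to regression. The second restricts the support. Schwarz and Van Bellegem (2010) show that a normal noise variance is identified if the target vanishes on a set of positive measure, and they give a consistent estimator. Kneip, Simar and Van Keilegom (2015) obtain logarithmic rates in a frontier model with normal noise.

For Laplace noise, the closest work is Cai, Horrace and Parmeter (2020), hereafter CHP. They assume that the target characteristic function $h_u$ satisfies $C_1\le |t|^\delta|h_u(t)|\le C_2$ for large $|t|$, with $C_1$ and $\delta$ known. Their Theorem 1 states the MISE rates $n^{-(2\delta-1)/(2\delta+6)}$ for $1<\delta\le3/2$ and $n^{-(2\delta-1)/(4\delta+3)}$ for $\delta>3/2$. (All our comments refer to their June 2020 working paper.) More recently, Bariletto, Le, Rinaldo and Ho (2026) treat Laplace mixtures with unknown scale and a compactly supported mixing law. Up to logarithms, their posterior contracts at rate $n^{-1/8}$ for the mixing law in Wasserstein distance and at rate $n^{-1/4}$ for the scale. We know of no earlier minimax MISE rate for Laplace noise of unknown variance.

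This paper supplies such rates. The hypotheses of CHP have to be changed, because under them no estimator is consistent (Proposition 1). Theorem 1 determines the minimax rates, for both the density and the variance, over a family of tail classes that includes theirs. Its lower bounds require the tail condition to start at a sufficiently high frequency. Theorem 2 treats targets that vanish on a set of positive measure, which covers the frontier model that motivates CHP. With the variance in a compact subset of $(0,\infty)$, it gives the rate $n^{-(2\delta-1)/(2\delta+4)}$. This is polynomially faster than the CHP rate for every $\delta>1$, and it requires neither $C_1$ nor $\delta$.

Section 2 sets out the model and the first estimator. Section 3 gives its rate and the matching lower bound. Section 4 treats unknown smoothness parameters and a nonparametric regression function, and Section 5 concludes. Proofs of the lemmas and theorems are in the appendices.

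## 2 The Convolution Problem with Unknown Laplace Variance

The data follow the error component model
$$y_j=m(x_j)+\varepsilon_j,\qquad \varepsilon_j=u_j+v_j,\qquad j=1,\dots,n. \tag{1}$$
The leading case is $m(x)=x'\beta$, and pure deconvolution is the case of known $m$.

We write $\|\cdot\|$ for the $L_2(\mathbb R)$ norm and $h_\phi(t)=\int e^{\mathrm itz}\phi(z)\,dz$. The densities of $u$ and $\varepsilon$ are $f$ and $g$, with characteristic functions $h_u$ and $h_\varepsilon$. Throughout, $M\ge2$ is an arbitrary fixed constant.

**Assumption 1.** *The triples $(x_j,u_j,v_j)$ are i.i.d., with mutually independent components.*

**Assumption 2.** *The noise has the Laplace law $L_\theta$ with characteristic function $(1+\theta t^2)^{-1}$, where $\theta\in[0,M]$ is unknown.*

The noise variance is $2\theta$, so $\theta$ is the $b^2$ of CHP. These assumptions give
$$h_u(t)=(1+\theta t^2)h_\varepsilon(t),\qquad f=g-\theta g''. \tag{2}$$
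CHP work with the class of densities satisfying
$$C_1\le|t|^\delta|h_u(t)|\le C_2\quad\text{for }|t|\ge T, \tag{3}$$
where $C_1<C_2$, $\delta>1$ and $\delta\neq2$. The next example uses the values of $C_1$, $\delta$ and $T$ from their simulations.

**Proposition 1.** *Let $C_1=1/4$, $C_2=2$, $\delta=4$ and $T=1$. There are distinct densities $f_1,f_2$ satisfying (3) with $f_1*L_{1/2}=f_2*L_1$. For every $n$, every estimator has MISE at least $\|f_1-f_2\|^2/4$ under one of these two models.*

*Proof.* Take the Laplace convolutions with characteristic functions $(1+t^2)^{-2}$ and $(1+t^2)^{-1}(1+t^2/2)^{-1}$. After multiplication by $t^4$, these lie in $[1/4,1]$ and $[1/3,2]$ for $|t|\ge1$. In both models $h_\varepsilon(t)=(1+t^2)^{-2}(1+t^2/2)^{-1}$, so the data have the same law. Finally, $\|\phi-f_1\|^2+\|\phi-f_2\|^2\ge\|f_1-f_2\|^2/2$ for every $\phi$. ∎

Both values of $\theta$ respect the CHP bound $\theta\le V(\varepsilon)/2=5/2$. Their Theorem 1 therefore cannot hold as stated, even for a fixed noise law. The proof of their Lemma 2 treats the lower bound in (3) as an equality. With Laplace noise, a constant factor in the tail of $h_u$ can be exchanged for a constant factor in $\theta$, so the gap between $C_1$ and $C_2$ matters. We let this gap depend on the frequency.

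**Assumption 3.** *Let $\delta>1$, $C_0>0$, $T>0$ and a nonincreasing function $\eta:[T,\infty)\to[0,M]$ be known. The target belongs to the class $\mathcal F(\eta)$ of densities with*
$$C_0e^{-\eta(|t|)}\le|t|^\delta|h_u(t)|\le C_0e^{\eta(|t|)}\quad\text{for }|t|\ge T.$$

Class (3) is the case $C_0=\sqrt{C_1C_2}$ and $\eta\equiv\frac12\ln(C_2/C_1)$. Gamma densities with shape above one and convolved Laplace densities allow $\eta(t)=O(t^{-2})$. The value $\delta=2$ is permitted.

We split the sample. Let $N=\lceil n/2\rceil$, compute an estimator $\hat m$ from observations $N+1,\dots,n$, and put
$$e_j=y_j-\hat m(x_j)\quad(j\le N),\qquad \hat h(t)=\frac1N\sum_{j=1}^Ne^{\mathrm ite_j}.$$

**Assumption 4.** *Let $D=\hat m-m$ and $\Delta=\min\{1,\ |\int D\,dP_x|+\int D^2dP_x\}$. Then $E\Delta^2\le M/n$ for all parameter values under consideration.*

This is trivial in pure deconvolution. In the linear model with bounded regressors it holds, for suitable $M$, if $E|\hat\beta-\beta|^2=O(1/n)$. If only $\hat\beta-\beta=O_p(n^{-1/2})$, as in CHP, all our upper bounds hold in probability (Appendix A). An unknown intercept requires a normalization such as $Eu=0$.

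Define
$$w_n=n^{\frac1{2\delta+4}},\qquad r_n=n^{-\frac{2\delta-1}{2\delta+4}},$$
$$V_n(k)=\frac{k^{2\delta+3}}n+\frac{k^{4\delta+7}}{n^2},\qquad \psi_n=\min_{k\in\mathbb N,\ k\ge T}\{\eta(k)^2+V_n(k)\}, \tag{4}$$
and let $k_n$ attain the minimum.

Like Meister (2006) and CHP, we read the variance from the tail of $h_\varepsilon$. Instead of a single frequency we use a band, through a quadratic U-statistic of the kind studied by Bickel and Ritov (1988) and Butucea (2007):
$$\hat Q=\frac1{k_n}\int_{k_n}^{2k_n}\frac{N|\hat h(t)|^2-1}{N-1}\,dt,\qquad Q(\vartheta)=\frac1{k_n}\int_{k_n}^{2k_n}\frac{C_0^2t^{-2\delta}}{(1+\vartheta t^2)^2}\,dt. \tag{5}$$
The function $Q$ decreases strictly to zero on $[0,\infty)$. Set $\hat\theta=Q^{-1}(\hat Q)$ if $0<\hat Q\le Q(0)$, and $\hat\theta=0$ otherwise.

Let $H(t)=1$ for $|t|<T$ and $H(t)=C_0e^{\eta(T)}|t|^{-\delta}$ for $|t|\ge T$, so that $|h_u|\le H$. Let $\Pi_t$ be the projection of $\mathbb C$ onto the disc of radius $H(t)$ about zero. The density estimator is
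$$\hat f(z)=\frac1{2\pi}\int_{-w_n}^{w_n}e^{-\mathrm itz}\hat h_u(t)\,dt,\qquad
\hat h_u(t)=\begin{cases}\Pi_t\big[(1+\hat\theta t^2)\hat h(t)\big],&|t|\le k_n,\\[2pt] C_0|t|^{-\delta}\,\hat h(t)/|\hat h(t)|,&|t|>k_n,\end{cases} \tag{6}$$
with $0/0=1$. Above $k_n$, Assumption 3 determines the modulus accurately enough, and only the phase is estimated.

## 3 Asymptotic Theory

We write $a\lesssim b$ if $a\le Cb$ for all $n\ge n_0$, where $C$ and $n_0$ depend only on $\delta,C_0,T,M$. In particular, they do not depend on $\eta$. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

The first lemma controls the variance estimator.

**Lemma 1.** *Let Assumptions 1–4 hold and put $X=\hat Q/Q(\theta)-1$. Then $EX^2\lesssim\psi_n$. On the event $|X|\le1/2$,*
$$\sup_{|t|\le k_n}\left|\frac{1+\hat\theta t^2}{1+\theta t^2}-1\right|\le|X|.$$

The second lemma shows that changes in the variance of the corresponding size cannot be detected. Total variation distance is denoted by TV.

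**Lemma 2.** *There is $c_\delta>0$, depending only on $\delta$, with the following property. If $C_0T^{-\delta}\le c_\delta$, there are an integer $k_0>T$ and $\gamma_0\in(0,1]$, depending only on $\delta,C_0,T$, such that for all integers $k\ge k_0$ and all $0\le\gamma\le\min\{\gamma_0,\eta(4k)\}$ there are priors $\pi_0,\pi_1$ on $\mathcal F(\eta)$ satisfying:*

*(i) the $L_2$ distance between their supports is $\gtrsim\gamma$;*

*(ii) the laws $P_s$ of $(\varepsilon_1,\dots,\varepsilon_n)$ under $f\sim\pi_s$ and $\theta=1+s\gamma$, $s\in\{0,1\}$, obey*
$$\mathrm{TV}(P_0,P_1)\lesssim\gamma\,V_n(k)^{-1/2}.$$

Some restriction on $C_0T^{-\delta}$ is necessary, since $\mathcal F(0)$ is empty if this number exceeds one. The difficulty in Lemma 2 is that $|h_u|$ is almost prescribed, so the priors must randomize the phase while keeping $f$ nonnegative. The two lemmas lead to the main result.

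**Theorem 1.** *Let Assumptions 1–4 hold, and take suprema over $f\in\mathcal F(\eta)$ and $\theta\in[0,M]$.*

*(i) The estimators of Section 2 satisfy*
$$\sup E\|\hat f-f\|^2\lesssim r_n+\psi_n,\qquad \sup E\big(\min\{\hat\theta,M\}-\theta\big)^2\lesssim\psi_n.$$

*(ii) If $C_0T^{-\delta}\le c_\delta$, then, even when $m$ is known, all estimators $f_n$ and $\theta_n$ satisfy*
$$\sup E\|f_n-f\|^2\gtrsim r_n+\psi_n,\qquad \sup E(\theta_n-\theta)^2\gtrsim\psi_n.$$

Appendix D contains the proof. The upper bounds are uniform in the noise variance down to zero. The lower bounds use only targets with mean zero and bounded variance, so adding those restrictions would not change the rates.

**Corollary 1.** *Under the conditions of Theorem 1(ii), the minimax MISE has the following orders.*

*(a) On class (3), with $C_1\le C_2$, it is of order $\{\ln(C_2/C_1)\}^2+r_n$.*

*(b) Let $\eta(t)=At^{-\rho}$ with fixed $A,\rho>0$, and put $\rho^*=(2\delta-1)(2\delta+3)/10$. With constants that may also depend on $A$ and $\rho$, it is of order*
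$$\begin{cases}n^{-4\rho/(2\rho+4\delta+7)},&0<\rho\le1/2,\\ n^{-2\rho/(2\rho+2\delta+3)},&1/2\le\rho\le\rho^*,\\ n^{-(2\delta-1)/(2\delta+4)},&\rho\ge\rho^*.\end{cases}$$

For (a), note that $\psi_n\asymp\eta^2+1/n$ when $\eta$ is constant. For (b), the minimum in (4) is attained, in order, at the smaller of $n^{1/(2\rho+2\delta+3)}$ and $n^{2/(2\rho+4\delta+7)}$. Comparing the resulting exponents with that of $r_n$ gives the three cases.

The proof shows that $r_n$ is a lower bound even for known $\theta$. Thus $\psi_n$ is the price of the unknown variance, and uniform consistency is possible exactly when $\eta(t)\to0$. When $C_1=C_2$, which is the case implicit in the argument of CHP, the best rate is $r_n$. For $\delta=3/2,\ 3,\ 4$, their exponents $2/9,\ 1/3,\ 7/19$ improve to $2/7,\ 1/2,\ 7/12$.

## 4 Two Extensions

Theorem 1 requires knowledge of the tail of $h_u$, and Assumption 4 may seem to require a parametric regression function. We address these points in turn.

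### 4.1 Unknown Smoothness Parameters

The two densities of Proposition 1 satisfy Assumption 3 with $\eta(t)=O(t^{-2})$ and different values of $C_0$. If $C_0$ is unknown, identification must therefore come from elsewhere. We use a quantitative form of the condition of Schwarz and Van Bellegem (2010).

**Assumption 5.** *Let $\delta>1/2$ and $\theta\in[1/M,M]$. The target belongs to the class $\mathcal G(\delta,M)$ of densities for which*

*(a) $|h_u(t)|\le M|t|^{-\delta}$ for all $t\ne0$;*

*(b) $P(|u|\le M)\ge1/M$;*

*(c) the set $Z=\{z\in[-M,M]:f(z)=0\}$ has Lebesgue measure at least $1/M$.*

The set $Z$ is unknown and need not contain an interval. No lower bound on $|h_u|$ is imposed. Every one-sided density satisfying (3) belongs to $\mathcal G(\delta,M)$ for large $M$, and so does its centered version. The exponential, half-normal and uniform densities, which CHP exclude, are covered with $\delta=1$.

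By (2), deconvolving with too large a variance produces negative values on $Z$. We therefore choose the largest variance that is compatible with nonnegativity, up to sampling error. The same one-sided principle appears in Donoho (1988) and, for mixing proportions, in Patra and Sen (2016).

Let $K$ be the density of a sum of three independent uniform variables on $[-1,1]$. Put $K_w(z)=wK(wz)$ and
$$\hat g_w(z)=\frac1N\sum_{j=1}^NK_w(z-e_j),\qquad \tau_w=\frac{w^2(6\sqrt w+\ln n)}{\sqrt N},\qquad \mathcal W=\{1,2,4,\dots\}\cap[1,n].$$
With $a_-=\max(-a,0)$, define
$$\tilde\theta=\max\big\{\vartheta\in[0,\ln n]:\ \|(\hat g_w-\vartheta\hat g_w'')_-\|\le(1+\vartheta)\tau_w\ \text{ for all }w\in\mathcal W\big\}. \tag{7}$$
By convexity and continuity, the set in (7) is a closed interval containing zero. We select the cutoff by the method of Lepski (1990):
$$\tilde w=\min\big\{w\in\mathcal W:\ \|(1+t^2)\hat h\,1\{w<|t|\le w'\}\|\le3\tau_{w'}\ \text{ for all }w'\in\mathcal W,\ w'>w\big\}.$$
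The density estimator is
$$\tilde f(z)=\frac1{2\pi}\int_{-\tilde w}^{\tilde w}e^{-\mathrm itz}(1+\tilde\theta t^2)\hat h(t)\,dt. \tag{8}$$
It depends only on the residuals and the sample size.

**Theorem 2.** *Let Assumptions 1, 2, 4 and 5 hold. Constants below depend only on $\delta$ and $M$.*

*(i) Uniformly over $f\in\mathcal G(\delta,M)$ and $\theta\in[1/M,M]$,*
$$E\|\tilde f-f\|^2\lesssim n^{-\frac{2\delta-1}{2\delta+4}}.$$

*(ii) If $Z$ also contains an interval of length $1/M$, then $E(\tilde\theta-\theta)^2\lesssim(\ln n)^2/n$.*

*(iii) If $\delta\ge1$ and $M\ge\max(11,2\delta)$, every estimator has maximal MISE $\gtrsim n^{-(2\delta-1)/(2\delta+4)}$ over $\mathcal G(\delta,M)$. This holds even if $m$ and $\theta=1$ are known, $u\ge0$, and (3) holds with $C_1=2^{-\delta}$, $C_2=2$, $T=1$.*

Appendix E contains the proof. Under the conditions of (iii), ignorance of the variance, the smoothness and the zero set together costs only a constant factor. In particular, the logarithmic loss in Theorem 2 of CHP does not arise.

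### 4.2 A Nonparametric Conditional Mean

Assumption 4 asks for root-$n$ accuracy only in the average of $\hat m-m$. Recentering supplies this, and leaves the $n^{-1/4}$ requirement familiar from semiparametric estimation (Chernozhukov et al., 2018).

Divide observations $N+1,\dots,n$ into two halves. Compute any regression estimator $\bar m$ on the first half. Let $\hat m$ be $\bar m$ plus the mean of $y_j-\bar m(x_j)$ over the second half.

**Theorem 3.** *Let Assumption 1 hold with $E\varepsilon=0$ and $V(\varepsilon)\le M$, and put $d^2=\int(\bar m-m)^2dP_x$. If $Ed^4\le M/n$, then $E\Delta^2\lesssim1/n$. Consequently the upper bounds of Theorems 1 and 2 hold under their remaining assumptions. If only $d=O_p(n^{-1/4})$, these bounds hold in probability.*

Appendix F contains the proof. With $q$ regressors and the usual first-step rate $d=O_p(n^{-2/(4+q)})$, there is no loss for $q\le4$. By comparison, Theorem 3 of CHP multiplies the exponent by $4/(4+q)$ for every $q$.

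## 5 Conclusion

With Laplace noise of unknown variance, two-sided polynomial bounds on the target characteristic function do not ensure identification. Theorem 1 gives the minimax rate as a function of the width of those bounds. Theorem 2 shows that a support restriction, which is automatic in frontier models, yields the known-variance rate without smoothness parameters.

The results are asymptotic, and we have not examined finite sample performance. We also leave open adaptation to $\eta$, optimality in Theorem 2 for $1/2<\delta<1$, and estimation of the level of a frontier.

## A General Appendix

**Residuals.** Let $E_1$ denote expectation given the first-step sample, and put $\Lambda=1+n\Delta^2$. Conditionally, the $e_j=\varepsilon_j-D(x_j)$ are i.i.d. Their density $g_e$ has characteristic function $h_e=h_\varepsilon h_D$, where $h_D(t)=\int e^{-\mathrm itD}dP_x$. The inequalities $|e^{\mathrm ia}-1-\mathrm ia|\le a^2/2$ and $|h_D|\le1$ give
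$$|h_D(t)-1|\le2(1+t^2)\Delta. \tag{A1}$$

We prove each upper bound in the form $E_1(\text{loss})\lesssim\Lambda\times\text{rate}$. Under Assumption 4, $E\Lambda\le1+M$, which gives the stated risk bounds. If only $\Delta=O_p(n^{-1/2})$, the conditional Markov inequality gives the same rates in probability.

**Testing bounds** (Tsybakov, 2009, Chapter 2). The $n$-fold products of densities $g_1,g_2$ satisfy $\mathrm{TV}^2\le n\chi^2/2$, where $\chi^2=\int(g_1-g_2)^2/g_2$.

- *Le Cam.* Suppose two priors have supports at distance at least $a$, and the induced laws of the data have $\mathrm{TV}\le1/2$. Then every estimator has maximal mean squared error at least $a^2/16$.
- *Assouad.* Suppose densities $f_\omega$ are indexed by sign sequences, and $k$ of the signs are associated with $k$ orthogonal subspaces of $L_2$. Suppose reversing any one of these signs moves the projection of $f_\omega$ on its subspace by at least $a$, and moves the law of the data by at most $1/2$ in TV. Then every estimator has maximal MISE at least $ka^2/16$.

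**Concentration** (Bousquet, 2002). Let $S=\sup_FN^{-1}\sum_jF(e_j)$ for i.i.d. $e_j$, over a countable family of centered functions with $|F|\le A$ and variance at most $\sigma^2$. With probability at least $1-e^{-x}$,
$$S\le ES+\sqrt{\frac{2x(\sigma^2+2A\,ES)}N}+\frac{Ax}{3N}\le2ES+\sigma\sqrt{\frac{2x}N}+\frac{4Ax}{3N}. \tag{A2}$$

**Remez's inequality** (Borwein and Erdélyi, 1995, Section 5.1). Let $P$ be a polynomial of degree less than $l$, and let $Y$ be a subset of positive measure of a bounded interval $I$. Then $\sup_I|P|\le(4|I|/|Y|)^{l-1}\sup_Y|P|$.

Apply this to the part of $Y$ on which $P^2$ is at most twice its average over $Y$. That part has measure at least $|Y|/2$, so
$$\int_IP^2\le C(l,\kappa)\int_YP^2\qquad\text{whenever }|Y|\ge\kappa|I|. \tag{A3}$$

## B Proof of Lemma 1

Write $k=k_n$. We have
$$\hat Q=\frac1{N(N-1)}\sum_{j\ne l}\Gamma(e_j-e_l),\qquad \Gamma(z)=\frac1{2k}\int_{k\le|t|\le2k}e^{-\mathrm itz}dt.$$
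Hence $E_1\hat Q=Q_e:=k^{-1}\int_k^{2k}|h_e|^2$.

(1) *Bias.* The ratio $Q_e/Q(\theta)$ is a weighted average over $[k,2k]$ of $(t^\delta|h_u|/C_0)^2|h_D|^2$. By Assumption 3 and (A1),
$$Q_e\lesssim Q(\theta),\qquad |Q_e/Q(\theta)-1|\lesssim\eta(k)+k^2\Delta.$$

(2) *Variance.* The conditional densities of $e_1$ and $e_1-e_2$ are bounded by $(2\pi)^{-1}\int H\lesssim1$. Let $\Gamma_1(z)=E_1\Gamma(z-e_2)$. Plancherel's identity gives $\|\Gamma\|^2=\pi/k$ and $\|\Gamma_1\|^2=\pi Q_e/k$. The variance formula for U-statistics then gives
$$E_1(\hat Q-Q_e)^2\le\frac{4E_1\Gamma_1(e_1)^2}N+\frac{2E_1\Gamma(e_1-e_2)^2}{N(N-1)}\lesssim\frac{Q(\theta)}{nk}+\frac1{n^2k}.$$
Since $Q(\theta)\gtrsim k^{-2\delta-4}$ and $k^4\le k^{2\delta+3}$, the two steps yield
$$E_1X^2\lesssim\eta(k)^2+k^4\Delta^2+V_n(k)\lesssim\Lambda\psi_n. \tag{B1}$$

(3) *Inversion.* Suppose $|X|\le1/2$. Then $\hat Q>0$, and $Q(\hat\theta)=\min\{\hat Q,Q(0)\}$ lies between $\hat Q$ and $Q(\theta)$. Thus $|Q(\hat\theta)/Q(\theta)-1|\le|X|$.

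Put $R(t)=(1+\hat\theta t^2)/(1+\theta t^2)$. The ratio $Q(\hat\theta)/Q(\theta)$ is a weighted average of $R^{-2}$ over $[k,2k]$, so it equals $R(t_0)^{-2}$ for some $t_0\ge k$. The function $R$ is monotone in $|t|$, and $R(0)=1$. Therefore
$$\sup_{|t|\le k}|R(t)-1|\le|R(t_0)-1|\le|X|,$$
where we used $|(1+a)^{-1/2}-1|\le|a|$ for $|a|\le1/2$. ∎

## C Proof of Lemma 2

Let $p(z)=(1+z^2)^{-2}$. The inequality $1+(a+b)^2\le2(1+a^2)(1+b^2)$ shows that $p*L_\theta\asymp p$ for $\theta\in[1,2]$. If $\phi$ is the inverse transform of a smooth function $h$, integration by parts and Plancherel's identity give
$$|\phi|\lesssim(\|h\|_1+\|h^{(4l)}\|_1)\,p^l\quad(l=1,2),\qquad \int\frac{|\phi|^2}p=\frac{\|h-h''\|^2}{2\pi}, \tag{C1}$$
whenever the norms involved are finite.

(1) *A base density.* Put $J_0(z)=z^{-4}\sin^4(z/4)$. Let $J$ be the density proportional to $J_0(z)+J_0(z-2\pi)+J_0(z+2\pi)$. It is even and strictly positive, and $h_J$ vanishes for $|t|\ge1$. Since $\sin^4+\cos^4\ge1/2$, we have $J\asymp p$.

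Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $[-1/2,1/2]$ and $1$ outside $(-1,1)$. By (C1), the inverse transform $\phi_0$ of $|t|^{-\delta}\zeta(t)$ satisfies $c_\delta|\phi_0|\le J/2$ for some $c_\delta>0$. If $C_0T^{-\delta}\le c_\delta$, then
$$f_0(z)=T\{J(Tz)+C_0T^{-\delta}\phi_0(Tz)\}$$
is an even density with $f_0\asymp p$. Its characteristic function $h_0$ equals $C_0|t|^{-\delta}$ for $|t|\ge T$.

(2) *Random phases.* Fix a smooth even $\lambda\ge0$, supported in $[-2/3,2/3]$, with $\sum_{j\in\mathbb Z}\lambda(t-j)^2=1$. Necessarily $\lambda=1$ on $[-1/3,1/3]$. For a sign sequence $\omega=(\omega_j)_{j>k}$, set $\Phi_\omega=1$ on $[0,k]$ and
$$\Phi_\omega(t)=\lambda(t-k)+\sum_{j>k}\omega_j\,\mathrm i^{\,j-k}\lambda(t-j)\quad(t>k),\qquad \Phi_\omega(-t)=\overline{\Phi_\omega(t)}.$$
At most two adjacent terms are nonzero at any point. One is real and the other is imaginary, so $|\Phi_\omega|=1$. This is the constant-envelope device of minimum shift keying (Pasupathy, 1979). The function $\Phi_\omega$ is smooth, and each derivative is bounded uniformly in $k$ and $\omega$.

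For $s\in\{0,1\}$, let $f_{s,\omega}$ be the inverse transform of
$$h_0(t)\,\Phi_\omega(t)\left[1+s\gamma\Big\{1-\zeta\Big(\frac t{4k}\Big)\Big\}\frac{t^2}{1+t^2}\right]. \tag{C2}$$
For $k>T$, the difference between (C2) and $h_0(t)\{1+s\gamma t^2/(1+t^2)\}$ is smooth and vanishes on $[-k,k]$. It is $O(|t|^{-\delta})$, as are its first four derivatives. By (C1),
$$\big|f_{s,\omega}-(1+s\gamma)f_0+s\gamma\,f_0*L_1\big|\lesssim k^{1-\delta}p.$$
Because $\delta>1$, we can choose $k_0$ large and $\gamma_0$ small so that $f_{s,\omega}\asymp p$. The function (C2) equals one at zero and is real near zero. Hence $f_{s,\omega}$ is a density with mean zero and bounded variance.

The bracket in (C2) lies in $[1,1+\gamma]$ and equals one for $|t|\ge4k$. Since $\gamma\le\eta(4k)$ and $\eta$ is nonincreasing, $f_{s,\omega}\in\mathcal F(\eta)$.

Let $\pi_s$ be the law of $f_{s,\omega}$ under independent fair signs. On $[-1,1]$, the transforms of $f_{1,\omega}$ and $f_{0,\omega'}$ differ by $\gamma h_0(t)t^2/(1+t^2)$, whatever the signs. This proves (i). Part (ii) is trivial for $\gamma=0$, so assume $\gamma>0$.

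(3) *The observed densities.* Dividing (C2) by $1+(1+s\gamma)t^2$ shows that $g_{s,\omega}=f_{s,\omega}*L_{1+s\gamma}$ has transform
$$\frac{h_0(t)\Phi_\omega(t)}{1+t^2}\{1+sB(t)\},\qquad B(t)=-\zeta\Big(\frac t{4k}\Big)\frac{\gamma t^2}{1+(1+\gamma)t^2}. \tag{C3}$$
We use (C3) to define $g_{s,\omega}$ for all $s\in[0,1]$. These are convex combinations of the two endpoint densities, so $g_{s,\omega}\asymp p$. The function $B$ vanishes on $[-2k,2k]$, and it and its derivatives of any fixed order are $O(\gamma)$.

By the second relation in (C1),
$$\int\frac{(g_{1,\omega}-g_{0,\omega})^2}{g_{0,\omega}}\lesssim\gamma^2k^{-2\delta-3}.$$
Convexity of total variation gives $\mathrm{TV}(P_0,P_1)\lesssim\gamma(k^{2\delta+3}/n)^{-1/2}$. This proves (ii) when $k^{2\delta+4}\le n$, since the first term of $V_n(k)$ is then the larger.

(4) *The case $k^{2\delta+4}>n$.* Here we use the averaging over signs. Let $\varphi_j$ be the real function whose transform, for $t>0$, is $C_0t^{-\delta}(1+t^2)^{-1}\mathrm i^{\,j-k}\lambda(t-j)$. Let $\nu_j$ have transform $Bh_{\varphi_j}$. Then
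$$g_{s,\omega}=\bar g+\sum_{j>k}\omega_j(\varphi_j+s\nu_j),$$
where $\bar g$ depends on neither $s$ nor $\omega$. The functions $\varphi_j$ and $\nu_j$ integrate to zero, and (C1) gives
$$|\varphi_j|\lesssim j^{-\delta-2}p^2,\qquad|\nu_j|\lesssim\gamma j^{-\delta-2}p^2. \tag{C4}$$
These summable bounds justify the interchanges of sums, derivatives and integrals below.

Write $g=g_{s,\omega}$ and $\ell_{s,\omega}=\prod_{i=1}^ng(z_i)$. Then
$$\partial_s\ell_{s,\omega}=\sum_j\omega_j\sum_i\nu_j(z_i)\prod_{i'\ne i}g(z_{i'}).$$
Put $a_j=\nu_j/g$ and $c_j=-\omega_j(\varphi_j+s\nu_j)/g$. The function $g(1+c_j)$ does not depend on $\omega_j$. Replacing $g$ by $g(1+c_j)$ in the $j$th summand therefore gives a term whose average over $\omega$ is zero. Subtracting these terms, we obtain
$$\partial_sE_\omega\ell_{s,\omega}=E_\omega\Big[\ell_{s,\omega}\sum_j\omega_jU_j\Big],\qquad U_j=\sum_ia_j(z_i)\Big\{1-\prod_{i'\ne i}(1+c_j(z_{i'}))\Big\}. \tag{C5}$$

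Fix $s$ and $\omega$. Let the $z_i$ be i.i.d. with density $g$, and write $\langle a,c\rangle=\int ac\,g$. All $a_j$ and $c_j$ have mean zero. Separating equal and unequal indices $i$ in the product $U_jU_l$ gives
$$\begin{aligned}EU_jU_l={}&n\langle a_j,a_l\rangle\big\{(1+\langle c_j,c_l\rangle)^{n-1}-1\big\}\\&+n(n-1)\langle a_j,c_l\rangle\langle c_j,a_l\rangle(1+\langle c_j,c_l\rangle)^{n-2}.\end{aligned}$$
By (C4), $|\langle c_j,c_l\rangle|\lesssim k^{-2\delta-4}<1/n$. Hence
$$|EU_jU_l|\lesssim n^2\big(|\langle a_j,a_l\rangle\langle c_j,c_l\rangle|+|\langle a_j,c_l\rangle\langle c_j,a_l\rangle|\big). \tag{C6}$$

Let each of $(\phi_j)$ and $(\tilde\phi_j)$ be either the sequence $(\nu_j/\gamma)$ or the sequence $(\varphi_j+s\nu_j)$. The $\tilde\phi_l$ with even $l$ have disjoint Fourier supports, so they are orthogonal in $L_2(\mathbb R)$. The same is true for odd $l$. Bessel's inequality and (C4) give
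$$\sum_{j,l>k}\Big(\int\frac{\phi_j\tilde\phi_l}g\Big)^2\le2\sup_{l>k}\|\tilde\phi_l\|^2\sum_{j>k}\|\phi_j/g\|^2\lesssim k^{-2\delta-4}\,k^{-2\delta-3}.$$
Summing (C6) with the Cauchy–Schwarz inequality now yields
$$E\Big(\sum_j\omega_jU_j\Big)^2\lesssim n^2\gamma^2k^{-4\delta-7},$$
uniformly in $s$ and $\omega$. By (C5), $\|\partial_sE_\omega\ell_{s,\omega}\|_1\lesssim\gamma(k^{4\delta+7}/n^2)^{-1/2}$. Integration over $s\in[0,1]$ proves (ii), since the second term of $V_n(k)$ is now the larger. ∎

## D Proof of Theorem 1

(1) *Upper bounds.* Put $\check h=(1+\theta t^2)\hat h$. Its conditional mean is $h_uh_D$, and its conditional variance is at most $(1+\theta t^2)^2/N$. By (A1),
$$E_1|\check h(t)-h_u(t)|^2\lesssim\Lambda(1+t^2)^2/n.$$

Consider $|t|\le k_n$. The projection $\Pi_t$ does not increase the distance to $h_u(t)$. If $|X|\le1/2$, Lemma 1 gives $|\hat h_u-h_u|\le\frac32|\check h-h_u|+|X|H$. If $|X|>1/2$, then $|\hat h_u-h_u|\le2H\le4|X|H$.

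Consider $|t|>k_n$. The numbers $\hat h(t)$ and $\check h(t)$ have the same phase, so
$$|\hat h_u-h_u|\le\big|C_0|t|^{-\delta}-|h_u|\big|+|h_u|\left|\frac{\check h}{|\check h|}-\frac{h_u}{|h_u|}\right|\le\eta(k_n)H+2|\check h-h_u|.$$

Square these bounds, integrate over $|t|\le w_n$, and add $\int_{|t|>w_n}H^2$. Using (B1),
$$E_1\|\hat f-f\|^2\lesssim\Lambda\frac{w_n^5}n+E_1X^2+\eta(k_n)^2+w_n^{1-2\delta}\lesssim\Lambda(r_n+\psi_n).$$

For the variance, Lemma 1 at $t=k_n$ gives $|\hat\theta-\theta|\le(1+M)|X|$ when $|X|\le1/2$. Otherwise $|\min\{\hat\theta,M\}-\theta|\le M\le2M|X|$. Together with (B1), this proves (i).

(2) *The lower bound $r_n$.* Take $\theta=1$ and the densities $f_{0,\omega}$ of Appendix C, which lie in $\mathcal F(\eta)$ for every $\eta$. Let $k=\lceil Aw_n\rceil$ for a constant $A\ge k_0$.

Reversing $\omega_j$ changes $g_{0,\omega}$ by $\pm2\varphi_j$. By (C4) the $\chi^2$ divergence is $\lesssim k^{-2\delta-4}$, so the laws of the data have $\mathrm{TV}\le1/2$ if $A$ is large. For $k<j\le2k$, the same reversal changes $h_u$ by $2C_0t^{-\delta}$ in modulus on $[j-1/3,j+1/3]$. These $k$ intervals are disjoint. Assouad's bound gives maximal MISE $\gtrsim k^{1-2\delta}\asymp r_n$.

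(3) *The lower bound $\psi_n$.* For an integer $k\ge k_0$, apply Lemma 2 with $\gamma=c\min\{\eta(4k),V_n(k)^{1/2}\}$. Choose $c\le1$ so small that $cM\le\gamma_0$ and $\mathrm{TV}(P_0,P_1)\le1/2$. By Le Cam's bound, the minimax risks for both $f$ and $\theta$ are
$$\gtrsim\min\{\eta(4k)^2,V_n(k)\}. \tag{D1}$$

Let $k^*$ be the smallest integer $k\ge k_0$ with $V_n(k)\ge\eta(4k)^2$. Then
$$\psi_n\le\eta(4k^*)^2+V_n(4k^*)\lesssim V_n(k^*).$$
If $k^*>k_0$, then (D1) at $k^*-1$ gives the lower bound $V_n(k^*-1)\gtrsim V_n(k^*)\gtrsim\psi_n$.

If $k^*=k_0$, then $\psi_n\lesssim1/n$, and step (2) already suffices for $f$. For $\theta$, compare $(f_0,1)$ with $(f_0,1+\gamma)$. The Kullback–Leibler divergence between $L_1$ and $L_{1+\gamma}$ is $O(\gamma^2)$, and convolution with $f_0$ cannot increase it. Taking $\gamma$ to be a small multiple of $n^{-1/2}$, Pinsker's inequality and Le Cam's bound give risk $\gtrsim1/n$. ∎

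## E Proof of Theorem 2

(1) *A concentration event.* Let $W_w(t)=\min\{w^2,w^3/|t|\}$, so that $\|W_w\|=2w^{5/2}$. Since $h_K(t)=(\sin t/t)^3$, for $w\ge1$ we have
$$(1+t^2)1\{|t|\le w\}\le2W_w(t),\qquad(1+t^2)|h_K(t/w)|\le2W_w(t). \tag{E1}$$

The norm $S=\|W_w(\hat h-h_e)\|$ is the supremum in (A2) for the functions
$$F(z)=\mathrm{Re}\int\phi(t)W_w(t)\{e^{\mathrm itz}-h_e(t)\}\,dt,$$
where $\phi$ ranges over a countable dense subset of the unit ball of complex $L_2$. We have $|F|\le4w^{5/2}$ and $E_1S\le2w^{5/2}/\sqrt N$. Also $g_e\le1/(2\sqrt\theta)\le M$, so Plancherel's identity allows $\sigma^2=2\pi Mw^4$.

With $x=9\ln n$, the right side of (A2) is at most $\tau_w$ for all $w$ once $n\ge n_0(M)$. Hence the event
$$\mathcal E=\{\|W_w(\hat h-h_e)\|\le\tau_w\text{ for all }w\in\mathcal W\}$$
has conditional probability at least $1-n^{-8}$. We always have $\|\tilde f\|^2\lesssim n^5(\ln n)^2$ and $\tilde\theta\le\ln n$. The complement of $\mathcal E$ therefore contributes $O(1/n)$ to both risks. In steps (3) and (4) we work on $\mathcal E$.

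(2) *The smoothed target is small near its zero set.* We claim that for every $w\ge1$ there is a set $Z_w\subset[-M-12,M+12]$ with $|Z_w|\ge1/(4M)$ and
$$\|1_{Z_w}(f*K_w)\|\lesssim w^{1/2-\delta}. \tag{E2}$$
For large $\delta$ this does not follow from the usual bias bound, because the nonnegative kernel $K$ has order only two.

Fix an integer $l>\delta$, and let $f_w$ have transform $h_u1\{|t|\le w\}$. Assumption 5(a) gives
$$\|f-f_w\|^2\lesssim w^{1-2\delta},\qquad\|f_w^{(l)}\|^2\lesssim w^{2l+1-2\delta}.$$
Partition $\mathbb R$ into intervals $I$ of length $12/w$. Let $P_I$ be the Taylor polynomial of $f_w$ of degree $l-1$ at the left endpoint of $I$. The integral form of the remainder gives $\int_I(f_w-P_I)^2\le|I|^{2l}\int_I(f_w^{(l)})^2$. Therefore
$$\sum_I\int_I(f-P_I)^2\lesssim w^{1-2\delta}.$$

Call $I$ *good* if $|Z\cap I|\ge\kappa|I|$, where $\kappa=\{2M(2M+24)\}^{-1}$. The intervals meeting $[-M,M]$ have total length at most $2M+24$. Those that are not good thus cover a part of $Z$ of measure at most $1/(2M)$. It follows that the good intervals have total length at least $1/(2M)$.

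On a good interval, (A3) and the vanishing of $f$ on $Z$ give
$$\int_IP_I^2\lesssim\int_{Z\cap I}P_I^2\le\int_I(f-P_I)^2.$$
Hence $\sum_{I\text{ good}}\int_If^2\lesssim w^{1-2\delta}$.

Let $Z_w$ be the union of the middle halves of the good intervals. The kernel $K_w$ is supported in $[-3/w,3/w]$, so $f*K_w=(f1_I)*K_w$ on the middle half of $I$. Young's inequality now gives (E2).

(3) *The variance.* By (E1), for all $\vartheta\ge0$ and $w\in\mathcal W$,
$$\|(1-\vartheta\partial^2)(\hat g_w-g_e*K_w)\|\le(1+\vartheta)\tau_w. \tag{E3}$$
The function $(1-\theta\partial^2)(g_e*K_w)$ is the density of $u-D(x)$ convolved with $K_w$, and is therefore nonnegative. So $\theta$ satisfies the constraints in (7), and $\tilde\theta\ge\theta$ once $\ln n\ge M$.

Next, $(1+t^2)|h_\varepsilon|\le M|h_u|$ and $\|h_u\|\lesssim1$. Thus (A1) and (E1) give
$$\|(1-\vartheta\partial^2)\{(g_e-g)*K_w\}\|\lesssim(1+\vartheta)\Delta w^2. \tag{E4}$$
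Equation (2) implies
$$\begin{aligned}0\le\frac{\tilde\theta-\theta}\theta\,g*K_w&=\frac{\tilde\theta}\theta\,f*K_w-(1-\tilde\theta\partial^2)(g*K_w)\\&\le\frac{\tilde\theta}\theta\,f*K_w+(\hat g_w-\tilde\theta\hat g_w'')_-+\big|(1-\tilde\theta\partial^2)(\hat g_w-g*K_w)\big|.\end{aligned}$$

By Assumption 5(b) and the bounds on $\theta$, we have $g\gtrsim1$ on $[-M-15,M+15]$. Hence $g*K_w\gtrsim1$ on $Z_w$. Take $L_2(Z_w)$ norms in the last display and use (7), (E3) and (E4). This gives
$$0\le\tilde\theta-\theta\le(1+\tilde\theta)\xi,\qquad\xi=C\big\{\|1_{Z_w}(f*K_w)\|+\tau_w+\Delta w^2\big\}.$$

We use this only for choices of $w$ at which the first two terms of $\xi$ tend to zero uniformly over the class. If $\xi\le1/2$, then $\tilde\theta-\theta\le2(1+\theta)\xi$. If $\xi>1/2$ and $n$ is large, then $C\Delta w^2>1/4$, so $\tilde\theta-\theta\le\ln n\le4C\Delta w^2\ln n$. Since $w^2\ln n\le\sqrt n\,\tau_w$, in either case
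$$(\tilde\theta-\theta)^2\lesssim\|1_{Z_w}(f*K_w)\|^2+\Lambda\tau_w^2. \tag{E5}$$

For (ii), let $w$ be the smallest power of two with $w\ge12M$, and take $Z_w$ instead to be the middle half of the interval on which $f$ vanishes. The derivation of (E5) is unchanged. Its first term is now zero, and $\tau_w^2\lesssim(\ln n)^2/n$. This proves (ii).

(4) *The density.* There is a constant $C_*=C_*(\delta,M)$ with
$$\|(1+t^2)h_e1\{|t|>w\}\|\le C_*w^{1/2-\delta}\qquad(w\ge1).$$
Let $w_*$ be the smallest element of $\mathcal W$ with $6w^{\delta+2}\ge C_*\sqrt N$. For large $n$ it exists and satisfies
$$w_*\asymp w_n,\qquad C_*w_*^{1/2-\delta}\le\tau_{w_*},\qquad\tau_{w_*}^2\asymp r_n.$$
Taking $w=w_*$ in (E2) and (E5) gives $(\tilde\theta-\theta)^2\lesssim\Lambda r_n$.

For $w'\in\mathcal W$ with $w'>w_*$, (E1) gives
$$\|(1+t^2)\hat h\,1\{w_*<|t|\le w'\}\|\le2\tau_{w'}+\tau_{w_*}\le3\tau_{w'}.$$
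Hence $\tilde w\le w_*$. Put $\tilde h=\hat h1\{|t|\le\tilde w\}$. Comparing $\tilde h$ with $\hat h1\{|t|\le w_*\}$ and using the definition of $\tilde w$, we get
$$\|(1+t^2)(\tilde h-h_e)\|\le(3+2+1)\tau_{w_*}.$$
In particular, $\|t^2\tilde h\|\lesssim1$.

The transform of $\tilde f-f$ is
$$(\tilde\theta-\theta)t^2\tilde h+(1+\theta t^2)(\tilde h-h_e)+h_u(h_D-1).$$
The first two terms have squared norms $\lesssim\Lambda r_n$. For the third, split the integral at $|t|=w_*$ and use (A1). Its squared norm is $\lesssim\Delta^2w_*^4+w_*^{1-2\delta}\lesssim\Lambda r_n$. This proves (i).

(5) *The lower bound.* Let $f_G$ be the gamma density with shape $\delta$ and unit scale, so that $|h_{f_G}(t)|=(1+t^2)^{-\delta/2}$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is symmetric about $2\pi$, is supported in $[\pi/2,7\pi/2]$, and equals one on $[\pi,3\pi]$. With $k=\lceil w_n\rceil$, put
$$f_\omega(z)=f_G(z)+\alpha k^{-\delta}\phi(z)\sum_{j=k+1}^{2k}\omega_j\sin(jz).$$
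The perturbation is odd about $2\pi$ and is bounded by $\alpha k^{1-\delta}\le\alpha$. So $f_\omega$ is a density on $[0,\infty)$ for small $\alpha>0$.

The transform of the perturbation is bounded by $\alpha k^{-\delta}\sum_j\{|h_\phi(t-j)|+|h_\phi(t+j)|\}$, and $h_\phi$ decays faster than any power. For $|t|\le4k$ the sum is $O(1)$. For $|t|>4k$ it is $O(k|t|^{-\delta})$, since $|t\pm j|\ge|t|/2$. In both cases the transform is $O(\alpha|t|^{-\delta})$.

For small $\alpha$, therefore, $|t|^\delta|h_{f_\omega}(t)|$ is at most $2$ everywhere and at least $2^{-\delta}$ for $|t|\ge1$. Since $M\ge\max(11,2\delta)$, Markov's inequality gives $\int_0^Mf_\omega=\int_0^Mf_G\ge1/2$. Thus $f_\omega$ meets all the restrictions in (iii).

The function $y\mapsto\phi(y)e^{-|z-y|}$ is Lipschitz and compactly supported, and its derivative has total variation $\lesssim e^{-|z|}$. Two integrations by parts give
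$$\big|\{\phi\sin(j\,\cdot)\}*L_1(z)\big|\lesssim j^{-2}e^{-|z|}.$$
Also $f_\omega*L_1(z)\gtrsim e^{-|z|}$. Reversing one sign thus produces a $\chi^2$ divergence $\lesssim\alpha^2k^{-2\delta-4}\le\alpha^2/n$, so $\mathrm{TV}\le1/2$ for small $\alpha$. The functions $\sin(jz)1_{[\pi,3\pi]}(z)$ are orthogonal with squared norm $\pi$. Assouad's bound gives maximal MISE $\gtrsim k^{1-2\delta}\asymp r_n$. ∎

## F Proof of Theorem 3

Let $N'\asymp n$ be the size of the recentering sample, and put $\mu=\int D\,dP_x$. Summing over that sample,
$$\mu=\frac1{N'}\sum_j\Big\{\varepsilon_j-(\bar m-m)(x_j)+\int(\bar m-m)\,dP_x\Big\}.$$
Given $\bar m$, the summands are i.i.d. with mean zero and variance at most $M+d^2$. Hence $E(\mu^2\mid\bar m)\le(M+d^2)/N'$.

The functions $D$ and $\bar m-m$ differ by a constant, so $\int D^2dP_x\le d^2+\mu^2$. Considering $|\mu|\le1$ and $|\mu|>1$ separately gives $\Delta\le2|\mu|+d^2$. Therefore
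$$E(\Delta^2\mid\bar m)\lesssim\frac{1+d^2}n+d^4.$$
If $Ed^4\le M/n$, this gives $E\Delta^2\lesssim1/n$. If $d=O_p(n^{-1/4})$, it gives $\Delta=O_p(n^{-1/2})$. The conclusions follow from the conditional bounds in Appendices D and E, as explained in Appendix A. ∎
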